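\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\title{A Sign-Change Proof of the Occupancy Bounds for Server Chains
with Poisson Arrivals and Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large foundation model is often served by several chains of GPU servers that differ in speed and share one queue. For Poisson arrivals, exponential service times and a load below one, Sun, He and Hou gave closed-form upper and lower bounds on the steady-state mean number of jobs when each job joins the fastest free chain. Their proof builds a birth-death process with unknown rates and differentiates its mean with respect to each rate. This work proves the same bounds by observing that the true distribution can cross each bounding distribution only once, so that each bound is the sum of a termwise inequality. The argument needs no auxiliary birth-death process, derivative, coupling or theorem on stochastic orders. Under the same assumptions, it also bounds the mean of every nondecreasing function of the occupancy, and shows that the two original bounds are strict unless all chains have the same speed.
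\end{abstract}

\section{Introduction}\label{sec:intro}

When a model is too large for one GPU, its layers can be spread over a chain of servers, whose spare memory determines how many requests the chain can run at once. Sun, He and Hou~\cite{Sun26} studied how to compose such chains and how to dispatch jobs to them. Their dispatching policy, \emph{Join-the-Fastest-Free-Chain (JFFC)}, turns the system into a queue with heterogeneous servers.

The number of jobs in this queue is generally not a Markov process, because the departure rate depends on where the jobs are running. Nevertheless, for Poisson arrivals, exponential service times and a load below one, Theorem~3.7 of~\cite{Sun26} places its steady-state mean between two explicit values. These correspond to keeping the jobs on the fastest chains and on the slowest chains. We regard this as the main theorem of~\cite{Sun26}: it is the only one of the four theorems there that bounds the mean response time, which is the design objective, and it is used to configure the experiments.

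In this work, we derive the theorem from one observation: \emph{once the probability of $n$ jobs catches up with the corresponding probability in the faster system, it never falls behind at a larger $n$}. The slower system relates to the true one in the same way.

\subsection{Related Work}\label{subsec:related}

\textbf{Queues with heterogeneous servers:}
The birth-death process that keeps jobs on the fastest servers was used as a lower bound by Bhambay and Mukhopadhyay~\cite{Bhambay22}. Alves et al.~\cite{Alves11} proposed upper bounds for heterogeneous $M/M/c$ queues through an approximate reduction of the state space. The statement proved here, the bounding rates and the use of flow balance between occupancy levels all come from~\cite{Sun26}. We know of no later proof written for this statement.

\textbf{Comparison of queueing processes:}
Two general methods also yield bounds of this kind. The first is coupling. Doisy~\cite{Doisy00} developed it for functions of Markov processes, and B\"uke, Mukhopadhyay and Tekin~\cite{Buke26} recently used it to compare servers with dedicated queues against a fast and a slow auxiliary system. The second is the likelihood-ratio comparison of Smith and Whitt~\cite{Smith81} for processes that move by unit steps. It is the shortest earlier route that we know and the closest to ours. We compare with it in Section~\ref{subsec:comparison}.

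\textbf{Sign changes:}
Ordering expectations by counting the sign changes of a difference of distributions is a classical idea; see Karlin and Novikoff~\cite{Karlin63} and~\cite[Chapter~1]{Shaked07}. Daly, Lef\`evre and Utev~\cite{Daly12} used sign conditions on the error in birth-death balance equations within Stein's method. We claim no novelty for this idea. Our point is that \emph{here the sign change can be read directly from flow balance, and nothing else is needed to compare the means}.

\subsection{Summary of Contributions}

\begin{enumerate}
\item We give a short, self-contained proof of both bounds in~\cite[Theorem~3.7]{Sun26} under their original assumptions, including the existence of the steady state. The comparison step consists of one induction and one summation.

\item Under the same assumptions, we show that this proof covers every nondecreasing function of the occupancy and every state-dependent rule for choosing a free chain. It also determines when the bounds on the mean are attained.

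\item Independently of the above, we give short proofs of two other theorems of~\cite{Sun26}: cache allocation is NP-hard (with numbers written in binary), and greedy placement onto disjoint chains is optimal when all servers have equal memory. We offer no simplification of the remaining one, their Theorem~3.5.
\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:formulation} sets up the model, Section~\ref{sec:results} develops the results, Section~\ref{sec:evaluation} works through an example and compares the proofs, and Section~\ref{sec:conclusion} concludes. \textbf{Proofs are collected in Appendix~\ref{app:proofs}.}

\section{Problem Formulation}\label{sec:formulation}

\subsection{System Model}\label{subsec:model}

We use the queueing model of~\cite{Sun26}. There are $K$ chains. Chain $l$ can run $c_l$ jobs at once, each at \emph{service rate} $\mu_l$, where $\mu_1\ge\dots\ge\mu_K>0$. It thus acts as $c_l$ \emph{job servers} of rate $\mu_l$. We take $c_l\ge1$, since a chain of capacity zero affects neither the system nor the formulas below. Jobs arrive as a Poisson process of rate $\lambda>0$. Service times are exponential, and independent of each other and of the arrivals. Let
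\[
C:=\sum_{l=1}^K c_l,\qquad \nu:=\sum_{l=1}^K c_l\mu_l,\qquad \rho:=\lambda/\nu .
\]
Under JFFC, an arriving job takes the fastest free job server, or waits in a central queue if none is free. A job server that finishes a job immediately takes the first waiting job, if there is one. Jobs do not migrate.

The state $\bm z=(z_0,z_1,\dots,z_K)$ records the number $z_0$ of waiting jobs and the number $z_l\le c_l$ of jobs on each chain $l$. We have $z_0>0$ only if all chains are full. The state evolves as a continuous-time Markov chain (CTMC), in which the \emph{occupancy} $N(\bm z):=\sum_{l=0}^K z_l$ rises by one at rate $\lambda$ and falls by one at rate $D(\bm z):=\sum_{l=1}^K z_l\mu_l$.

\subsection{Performance Measure}\label{subsec:measure}

Let $\bm\pi$ denote the steady-state distribution, and let $p_n$ be the probability under $\bm\pi$ that $N=n$, for $n\in\N:=\{0,1,\dots\}$. The goal is to bound $\E_{\bm\pi}[N]=\sum_n np_n$. By Little's law, dividing by $\lambda$ gives the mean response time.

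\emph{Remark:} We use only the following textbook facts about an irreducible CTMC with bounded rates~\cite[Sections~3.5--3.6]{Norris97}. If a probability vector solves the balance equations, then it is unique and positive, and the CTMC is ergodic with this steady-state distribution. Such a vector exists if the state space is finite.

\section{Simplified Analysis}\label{sec:results}

\subsection{Load Balancing}\label{subsec:lb}

\subsubsection{Flow Balance}

The states with waiting jobs form a single path attached to a finite set of states, which settles stability.

\begin{lemma}\label{lem:steady}
If $\lambda<\nu$, then the CTMC of Section~\ref{subsec:model} is ergodic, and $\pi_{\bm z}>0$ for every state $\bm z$.
\end{lemma}

Following~\cite{Sun26}, let $\overline\nu_n$ and $\underline\nu_n$ be the total rates of the $\min(n,C)$ fastest and the $\min(n,C)$ slowest job servers, respectively:
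\[
\overline\nu_n=\sum_{l=1}^K\mu_l\min\Big(c_l,\big(n-\sum_{l'<l}c_{l'}\big)_+\Big),\qquad
\underline\nu_n=\sum_{l=1}^K\mu_l\min\Big(c_l,\big(n-\sum_{l'>l}c_{l'}\big)_+\Big),
\]
where $(x)_+:=\max(x,0)$. Both are positive for $n\ge1$ and equal $\nu$ for $n\ge C$.

A state with $n\ge1$ jobs has exactly $\min(n,C)$ busy job servers, so it satisfies $\underline\nu_n\le D(\bm z)\le\overline\nu_n$. Summing the balance equations over the finite set $\{N\le n-1\}$ equates the flow out of this set with the flow into it:
\begin{equation}\label{eq:cut}
\lambda p_{n-1}=\sum_{\bm z:\,N(\bm z)=n}\pi_{\bm z}D(\bm z).
\end{equation}
Therefore,
\begin{equation}\label{eq:flow}
\underline\nu_n\,p_n\ \le\ \lambda p_{n-1}\ \le\ \overline\nu_n\,p_n,\qquad\forall n\ge1.
\end{equation}

\subsubsection{Occupancy Bounds}

Inequalities of this form already order the means.

\begin{lemma}\label{lem:cross}
Let $\bm x,\bm y$ be probability distributions on $\N$, and let $\lambda,r_1,r_2,\dots$ be positive. If $r_nx_n\le\lambda x_{n-1}$ and $\lambda y_{n-1}\le r_ny_n$ for all $n\ge1$, then $\sum_n nx_n\le\sum_n ny_n$.
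\end{lemma}

The reason is that $x_{n-1}\le y_{n-1}$ forces $x_n\le y_n$, so $\bm y-\bm x$ changes sign at most once. Comparing $\bm p$ with the two distributions that turn one side of~\eqref{eq:flow} into an equality gives the main theorem.

\begin{theorem}[{\cite[Theorem~3.7]{Sun26}}]\label{thm:main}
In the model of Section~\ref{subsec:model}, suppose that $\lambda<\nu$. For $n\in\N$, put
\begin{equation}\label{eq:phi}
\underline\phi_n:=\left(1+\sum_{l=1}^{C-1}\frac{\lambda^l}{\prod_{i=1}^l\overline\nu_i}
+\frac{\lambda^C\nu}{(\prod_{i=1}^C\overline\nu_i)(\nu-\lambda)}\right)^{-1}
\prod_{i=1}^n\frac{\lambda}{\overline\nu_i},
\end{equation}
and let $\overline\phi_n$ be the same expression with $\underline\nu_i$ in place of $\overline\nu_i$. Then under JFFC,
\begin{align}
\E_{\bm\pi}[N]&\ge\sum_{n=0}^{C-1}n\underline\phi_n
+\underline\phi_C\left(\frac{\rho}{(1-\rho)^2}+\frac{C}{1-\rho}\right),\label{eq:lower}\\
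\E_{\bm\pi}[N]&\le\sum_{n=0}^{C-1}n\overline\phi_n
+\overline\phi_C\left(\frac{\rho}{(1-\rho)^2}+\frac{C}{1-\rho}\right).\label{eq:upper}
\end{align}
\end{theorem}

The proof works term by term and never uses which free job server is chosen. It therefore gives somewhat more.

\begin{corollary}\label{cor:more}
Keep the assumptions of Theorem~\ref{thm:main}, but let an arrival choose among the free job servers by any fixed rule, possibly randomized, that depends only on the current state. Then:
\begin{enumerate}
\item[(i)] every nondecreasing $f:\N\to\mathbb R$ satisfies $\sum_n f(n)\underline\phi_n\le\E_{\bm\pi}[f(N)]\le\sum_n f(n)\overline\phi_n$, where the value $+\infty$ is allowed;
\item[(ii)] both \eqref{eq:lower} and \eqref{eq:upper} are strict if $\mu_1>\mu_K$, and both are equalities if $\mu_1=\mu_K$.
\end{enumerate}
\end{corollary}

\emph{Remark:} Taking $f(n)=(n-C)_+$ bounds the mean queue length. Taking the indicator of $\{n\ge C\}$ bounds the probability that all chains are full.

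\subsection{Server Chain Composition}\label{subsec:composition}

This subsection is independent of Theorem~\ref{thm:main}. In~\cite{Sun26}, the chains are built from physical servers to run $L$ blocks in order. Server $j$ has memory $M_j$ and hosts an interval of $m_j$ blocks of size $s_m$. This leaves $\lfloor(M_j-s_mm_j)/s_c\rfloor$ \emph{cache slots} of size $s_c$. In a \emph{feasible chain}, each successive server hosts the first unprocessed block and processes from there to the end of its interval, until block $L$ is done. A server $j$ that processes $b$ blocks on chain $k$ uses $b$ slots per job and contributes $\tau^c_j+b\tau^p_j>0$ to the mean service time $1/\mu_k$. A total service rate $R>0$ is required.

\subsubsection{Cache Allocation}

Given a placement and a set of admissible feasible chains, the problem is to choose $c_k\in\N$ for each such chain so as to minimize $\sum_kc_k$, subject to $\sum_kc_k\mu_k\ge R$ and the slot limit of every server.

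\begin{theorem}[{cf.\ \cite[Theorem~3.1]{Sun26}}]\label{thm:hard}
With numbers written in binary, cache allocation is NP-hard. This holds both when the admissible chains are given as a list and when all feasible chains of the given placement are admissible.
\end{theorem}

\emph{Remark:} The reduction in~\cite{Sun26} starts from multidimensional knapsack and uses one shared server per dimension, together with padding servers. We keep its idea of encoding an item size as a number of processed blocks, but need only one shared server and one server per item.

\subsubsection{Block Placement}

If $c\ge1$ slots are reserved per block, then server $j$ can host $m_j(c):=\min(\lfloor M_j/(s_m+s_cc)\rfloor,L)$ blocks and is charged the time $t_j(c):=\tau^c_j+m_j(c)\tau^p_j$. The time of a group of servers is the sum of their times. The problem is to form as few disjoint groups as possible, such that each can host at least $L$ blocks and the reciprocals of the group times sum to at least $R/c$.

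The algorithm GBP-CR of~\cite{Sun26} scans the servers in increasing order of $t_j(c)/m_j(c)$. It closes a group as soon as the group can host $L$ blocks, and stops when the closed groups meet the rate requirement.

\begin{theorem}[{\cite[Theorem~3.4]{Sun26}}]\label{thm:greedy}
If all $M_j$ are equal and this grouping problem is feasible, then GBP-CR solves it optimally.
\end{theorem}

\emph{Remark:} We replace the repeated exchanges of~\cite{Sun26} by one summation by parts. This is the classical proof of the Tomi\'c--Weyl majorization inequality (see~\cite{Marshall11}), specialized to $t\mapsto1/t$.

\section{Evaluation}\label{sec:evaluation}

\subsection{An Exact Example}

Take $K=2$, $c_1=c_2=1$, $\mu_1=2$ and $\mu_2=\lambda=1$, so that $\rho=1/3$. Under JFFC, the states with no waiting job and $(z_1,z_2)=(0,0),(1,0),(0,1),(1,1)$ have probabilities in the ratio $5:2:1:1$. Table~\ref{tab:example} lists the three distributions. Each of the last two rows is smaller than the row above it at $n=0$, and larger at every $n\ge1$.

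\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & $n=0$ & $n=1$ & $n\ge2$ & Mean\\
\midrule
$\underline\phi_n$ & $12/21$ & $6/21$ & $(2/21)\,3^{2-n}$ & $27/42$\\
$p_n$ & $10/19$ & $6/19$ & $(2/19)\,3^{2-n}$ & $27/38$\\
$\overline\phi_n$ & $6/15$ & $6/15$ & $(2/15)\,3^{2-n}$ & $27/30$\\
\bottomrule
\end{tabular}
\caption{The occupancy distribution and the two bounding distributions.}
\label{tab:example}
\end{table}

\subsection{Comparison of Proofs}\label{subsec:comparison}

All the routes to Theorem~\ref{thm:main} use the bounds on $D$ and the geometric sums behind the closed forms. They differ in how they compare the means.
\begin{itemize}
\item \emph{Differentiation}~\cite{Sun26} averages $D$ over each occupancy level and builds a birth-death process with these unknown rates. It then differentiates every steady-state probability with respect to every rate, sums the derivatives, estimates the sign of the sum, and moves the rates to their extremes. Lemma~\ref{lem:cross} replaces all of these steps.

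\item \emph{Coupling}, as in~\cite{Doisy00,Buke26}, constructs a joint process, checks that every transition preserves the order, and passes to the steady state. It also gives information at finite times, which the theorem does not require. Our proof involves no sample paths.

\item \emph{Likelihood ratios}, as in~\cite{Smith81}, show from~\eqref{eq:flow} that $p_n/\underline\phi_n$ and $\overline\phi_n/p_n$ are nondecreasing. One then quotes two results: likelihood-ratio order implies stochastic order, and stochastic order implies ordered means~\cite{Shaked07}. The usual proof of the first itself goes through a single crossing. We reach the crossing without forming ratios, and pass from it to the means without comparing tails. The saving over this route is smaller than over the other two, but it leaves no comparison theorem to quote.
\end{itemize}
In addition, Lemma~\ref{lem:steady} is proved by writing down a solution of the balance equations, so the Foster--Lyapunov criterion used in~\cite{Sun26} is not needed.

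\section{Conclusion}\label{sec:conclusion}

For a stable system with Poisson arrivals and exponential service times, the occupancy bounds of Sun, He and Hou follow from flow balance and a single sign change. The proof shows that the bounds depend only on never leaving a job server idle while a job waits. Sharper bounds for JFFC could use its preference for fast chains to improve the rates in~\eqref{eq:flow}, after which Lemma~\ref{lem:cross} would apply unchanged.

\appendix
\section{Appendix}

\subsection{Notation}

Table~\ref{tab:notation} lists the symbols used for the main theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l}
Symbol & Meaning\\
\hline
$K$, $c_l$, $\mu_l$ & number of chains; capacity and service rate of chain $l$\\
$\lambda$ & arrival rate\\
$C$, $\nu$, $\rho$ & total capacity, total service rate, load\\
\hline
$N(\bm z)$, $D(\bm z)$ & occupancy and departure rate in state $\bm z$\\
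$\bm\pi$, $\bm p$ & steady-state distributions of the state and of the occupancy\\
$\overline\nu_n$, $\underline\nu_n$ & largest and smallest departure rates with $n$ jobs\\
$\underline{\bm\phi}$, $\overline{\bm\phi}$ & distributions giving the lower and upper bounds
\end{tabular}
\caption{Symbols for Theorem~\ref{thm:main}.}
\label{tab:notation}
\end{table}

\subsection{Supporting Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:steady}]
Let $\bm z^\circ:=(0,c_1,\dots,c_K)$. Delete the states with $z_0>0$, together with the transitions into them. The remaining finite CTMC is irreducible, because arrivals lead from any state to $\bm z^\circ$ and departures lead from $\bm z^\circ$ to any state. Let $\bm\sigma$ be its steady-state distribution.

The deleted states form a path attached at $\bm z^\circ$, with rate $\lambda$ outward and rate $\nu$ inward, so the full CTMC is also irreducible. Extend $\bm\sigma$ by giving the state with $z_0=i\ge1$ the weight $\rho^i\sigma_{\bm z^\circ}$. Each edge of the path then carries equal flows in the two directions, so all the balance equations hold. The total weight is finite since $\rho<1$. Normalizing and applying the facts in Section~\ref{subsec:measure} gives the claim.
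\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Since both distributions sum to one, there is a first index $n^*$ with $x_{n^*}\le y_{n^*}$. If $x_{n-1}\le y_{n-1}$, then
\[
r_nx_n\le\lambda x_{n-1}\le\lambda y_{n-1}\le r_ny_n .
\]
Hence $x_n\le y_n$ for all $n\ge n^*$, while $x_n>y_n$ for all $n<n^*$. In both cases,
\begin{equation}\label{eq:termwise}
(n-n^*)\,x_n\le(n-n^*)\,y_n .
\end{equation}
Each side is negative for only finitely many $n$, so we may sum over $n$. This gives $\sum_nnx_n-n^*\le\sum_nny_n-n^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\overline\nu_n=\underline\nu_n=\nu$ for $n\ge C$, both $\underline{\bm\phi}$ and $\overline{\bm\phi}$ are geometric with ratio $\rho$ from index $C$ on. The identities
\[
\sum_{i\ge0}\rho^i=\frac{\nu}{\nu-\lambda},\qquad
\sum_{i\ge0}(C+i)\rho^i=\frac{\rho}{(1-\rho)^2}+\frac{C}{1-\rho}
\]
show that both are probability distributions, and that their means are the right-hand sides of \eqref{eq:lower} and \eqref{eq:upper}. By definition, $\overline\nu_n\underline\phi_n=\lambda\underline\phi_{n-1}$ and $\underline\nu_n\overline\phi_n=\lambda\overline\phi_{n-1}$ for $n\ge1$. Together with~\eqref{eq:flow}, this verifies the hypotheses of Lemma~\ref{lem:cross} for
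\[
(\bm x,\bm y,r_n)=(\underline{\bm\phi},\bm p,\overline\nu_n)
\qquad\text{and}\qquad
(\bm x,\bm y,r_n)=(\bm p,\overline{\bm\phi},\underline\nu_n).
\]
The first choice gives \eqref{eq:lower}, and the second gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
Neither Lemma~\ref{lem:steady} nor \eqref{eq:flow} uses the choice among free job servers, so the preceding proofs apply to the given rule. For (i), replace the factor $n-n^*$ in \eqref{eq:termwise} by $f(n)-f(n^*)$.

For (ii), if $\mu_1=\mu_K$ then the two bounds coincide. Suppose that $\mu_1>\mu_K$. All three means are finite by \eqref{eq:upper}, so equality in either bound forces equality in \eqref{eq:termwise} for every $n$. Then $x_n=y_n$ for all $n\ne n^*$, and hence $\bm x=\bm y$. Thus $\bm p$ equals $\underline{\bm\phi}$ or $\overline{\bm\phi}$, and $\lambda p_0$ equals $\mu_1p_1$ or $\mu_Kp_1$. But every state with one job has positive probability, so \eqref{eq:cut} gives $\mu_Kp_1<\lambda p_0<\mu_1p_1$, a contradiction.
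\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given positive integers $w_1,\dots,w_d$ and $R$ in binary, it is NP-complete to decide whether $\sum_{i\in I}w_i=R$ for some $I\subseteq\{1,\dots,d\}$ (Subset Sum~\cite{Garey79}). Put $L:=1+\max_iw_i$ and $\epsilon:=1/(L(L+1))$. Create the following servers, all with $\tau^p_j=\epsilon$:
\begin{itemize}
\item a hub $h$ with blocks $2,\dots,L$, with $R$ slots, and with $\tau^c_h=\epsilon$;
\item for each $i$, a server $i$ with blocks $1,\dots,L-w_i$, with $L-w_i$ slots, and with $\tau^c_i=1/w_i-1/L>0$.
\end{itemize}
These slot counts are realized by taking $s_m=s_c=1$ and setting $M_j$ to the number of blocks plus the number of slots. The instance has polynomial size.

Every feasible chain ends with $i\to h$ for some $i$, and then uses $w_i$ hub slots per job. The \emph{direct} chain consisting of $i$ and $h$ has time $\tau^c_i+(L+1)\epsilon=1/w_i$, and server $i$ limits it to one job. Any longer chain ending with $i\to h$ has an additional communication time, and so has rate less than $w_i$.

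The total rate is therefore at most the number of hub slots used, which is at most $R$. It reaches $R$ exactly when only direct chains are used and their $w_i$ sum to $R$. So the instance is feasible if and only if the Subset Sum instance is solvable, whether we admit only the $d$ direct chains or all feasible chains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
All $m_j(c)$ equal some $m$, which is positive by feasibility. A group can thus host $L$ blocks exactly when it has at least $g:=\lceil L/m\rceil$ servers. GBP-CR sorts the servers by $t_j(c)$ and cuts the list into consecutive groups of size $g$.

Take any feasible solution, with group times $T_1\le\dots\le T_q$. There are at least $qg$ servers, so the sorted list yields at least $q$ groups. Let $G_1\le\dots\le G_q$ be the times of the first $q$. For each $l\le q$, the first $l$ groups of the feasible solution contain at least $lg$ servers, while the first $l$ sorted groups consist of the $lg$ fastest. Hence $S_l:=\sum_{i\le l}(T_i-G_i)\ge0$. The weights $u_l:=1/(T_lG_l)$, extended by $u_{q+1}:=0$, are nonincreasing. Therefore,
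\[
\sum_{l=1}^q\Big(\frac1{G_l}-\frac1{T_l}\Big)
=\sum_{l=1}^qu_l(T_l-G_l)
=\sum_{l=1}^q(u_l-u_{l+1})S_l\ge0 .
\]
So GBP-CR meets the rate requirement with at most $q$ groups.
\end{proof}

\end{document}
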